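# When Is Optimal Control via Network Realization Functions Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the design of sparse Network Realization Function (NRF) controllers is a convex problem. The plant is strictly proper, the sub-controllers are proper and implemented separately, and the sparsity pattern is arbitrary, provided that it permits stabilization. We prove that the achievable closed-loop maps have a convex $\mathcal H_\infty$ closure if and only if three counting conditions hold on a graph built from the zero patterns of the plant and the controller. Quadratic invariance does not suffice. We also prove that model matching over one feasible doubly coprime factorization reaches all these maps if and only if the architecture is nested. Otherwise, no finite family of factorizations approximates them all.

**Index Terms.** Distributed control, network realization functions, convexity, quadratic invariance.

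## I. Introduction

### A. Scope of Work

Sabău, Sperilă, Oară and Jadbabaie [1] proposed distributed controllers whose nodes exchange commands instead of internal states. Once a doubly coprime factorization (DCF) of the plant is fixed, their design reduces to affine model matching, an approach developed further in [2], [3]. Remark III.12 of [1] points out that the outcome depends on the chosen DCF. It does not say whether this dependence comes from the method or from the problem itself.

For subspace constraints on the controller's transfer function matrix (TFM), convexity is understood. Quadratic invariance (QI) is sufficient [4] and, under invertibility assumptions, necessary [5]. QI problems admit Youla parametrizations [6], and convex restrictions are available beyond QI [7]. It is also known that a sparse TFM may have no distributed realization free of hidden unstable modes [8], [9]. Stabilization under constraints on the signal structure was studied in [10], and sparse state-space realization of a given system in [11]. These results do not decide convexity for NRFs, whose sparsity constraints are nonlinear in the controller's TFM.

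### B. Problem Statement and Contributions

We consider control laws
$$u=\mathbf\Phi u+\mathbf\Gamma z,\tag{1}$$
where $\mathbf\Phi$ and $\mathbf\Gamma$ are proper and have prescribed sparsity patterns, $\mathbf\Phi$ has zero diagonal, and each row is implemented by a separate node. We ask when the closed-loop maps of all stabilizing laws (1) have a convex closure, and when one DCF reaches them all. For strictly proper plants and patterns that permit stabilization, our contributions are:

1. a necessary and sufficient graph condition for convexity (Theorem III.2);
2. a proof that, if each node reads only its own measurement and acts on it through the plant, convexity holds only in the completely decoupled case (Corollary III.6);
3. a proof that the least number of links needed to approximate every centralized closed loop is $mp+1$, for plants with $m\ge2$ inputs, $p\ge2$ outputs and no zero row or column (Corollary III.7);
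4. a necessary and sufficient condition for one DCF, or finitely many, to suffice (Theorem IV.2).

### C. Paper Structure

Section II defines the design problem. Section III characterizes its convexity, and Section IV treats the choice of DCF. Section V applies the results to the network of [1], and Section VI concludes. The longer proofs are in the Appendix.

## II. General Setup and Preliminaries

### A. Notation

Let $\Omega$ be the closed right half-plane in continuous time, or the complement of the open unit disk in discrete time, with $\infty$ included. A real-rational TFM is *stable* if it has no pole in $\Omega$, and *unimodular* if it and its inverse are stable. The stable functions form a principal ideal domain [12]. TFMs are written in bold. Closures of sets of stable TFMs are taken among stable TFMs, in the $\mathcal H_\infty$ norm.

Constant matrices are complex, and dimensions are taken over $\mathbb C$, unless stated otherwise. *Generic* means belonging to a suitable dense Zariski open set. The empty set has infinite codimension. We write $\operatorname{col}(a_i)$ for the matrix obtained by stacking the $a_i$.

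### B. Stabilizing NRF Pairs

Throughout, the plant $\mathbf G$ is $p\times m$ and strictly proper, and $z=-\mathbf Gu$ in the absence of exogenous inputs. A *right factor* is a matrix $\mathbf W=\operatorname{col}(\mathbf M,\mathbf N)$, where $\mathbf G=\mathbf N\mathbf M^{-1}$ is a stable right coprime factorization.

The *signals* are the $m$ commands and the $p$ measurements. An *architecture* assigns to each command $i$ a set $S_i$, consisting of $i$ and of the signals that node $i$ reads. Each element of $S_i\setminus\{i\}$ counts as one *link*. An $m\times(m+p)$ matrix is *supported* if its row $i$ vanishes outside $S_i$, for all $i$.

**Definition II.1.** The set $\mathcal R$ consists of all stable supported $\mathbf R=[\mathbf Y\ \ \mathbf X]$ such that $\mathbf{RW}$ is unimodular and $\mathbf Y_{ii}(\infty)\neq0$ for all $i$. The NRF pair of $\mathbf R$ is given by
$$[I_m-\mathbf\Phi\ \ \ \mathbf\Gamma]=(\mathbf Y^{\rm diag})^{-1}\mathbf R,\tag{2}$$
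where $\mathbf Y^{\rm diag}$ is the diagonal part of $\mathbf Y$.

The set $\mathcal R$ does not depend on $\mathbf W$. Its pairs are those of Theorem III.4 in [1], as both the DCF and the Youla parameter vary. The next result adds a converse to Theorem III.6 of [1].

**Lemma II.2.** *Implement each row of a law (1) with the given architecture by a stabilizable and detectable realization, and do likewise for $\mathbf G$. The loop is well-posed and asymptotically stable if and only if (2) holds for some $\mathbf R\in\mathcal R$.*

*Proof.* See the Appendix. ∎

**Assumption II.3.** The set $\mathcal R$ is nonempty.

For $\mathbf R\in\mathcal R$ and $\mathbf K=\mathbf Y^{-1}\mathbf X$, the *closed-loop map* is
$$\mathbf\Pi=\begin{bmatrix}I_m\\ \mathbf G\end{bmatrix}(I_m+\mathbf{KG})^{-1}[I_m\ \ \mathbf K]=\mathbf W(\mathbf{RW})^{-1}\mathbf R.\tag{3}$$
Up to signs, repetitions and additive constants, its four blocks form the map whose norm is minimized in [1]. We denote its upper right block by $\mathbf T=(\mathbf Y+\mathbf{XG})^{-1}\mathbf X$.

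Let $\mathcal T$ be the set of the maps (3) with $\mathbf R\in\mathcal R$. For a DCF with right factor $\mathbf W$, the model matching problem in Corollary III.11 of [1] searches over the affine set
$$\mathcal T_{\mathbf W}=\{\mathbf{WR}:\ \mathbf R\in\mathcal R,\ \mathbf{RW}=I_m\}.$$
The union of these sets over all right factors is $\mathcal T$.

**Remark II.4.** Stability here refers to the row-by-row implementation of Lemma II.2. It is stronger than input-output stability of the loop, which can overlook an unstable mode duplicated at two nodes.

We allow $\mathbf\Phi(\infty)\ne0$, as do Definition II.9 of [1] and the procedure of [2], whereas the normalization in Remark III.3 of [1] makes $\mathbf\Phi$ strictly proper. The implications (i)⇒(iii) of our two theorems also hold for that smaller class, when it is nonempty, with the same proofs. The converse in Theorem III.2 is claimed only for proper $\mathbf\Phi$.

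### C. The Loop Graph

The *loop graph* has the signals as its vertices. It has an edge $k\to i$ for each $k\in S_i\setminus\{i\}$, and an edge from command $i$ to measurement $j$ whenever $\mathbf G_{ji}\not\equiv0$. We write $l\preceq k$, and call $l$ *upstream* of $k$, if a path of length zero or more leads from $l$ to $k$. *Components* are strongly connected components. A measurement lying on no cycle is called *open-loop*.

A matrix indexed by signals is *ordered* if its $(k,l)$ entry vanishes unless $l\preceq k$. The plant and all supported matrices are ordered, as are products and inverses of ordered matrices. Ordered matrices are block triangular over the components, so their diagonal blocks $A_{\kappa\kappa}$ multiply.

The ordered controllers form a QI subspace (compare [13]). Let $\mathcal T^\star$ be the set of closed-loop maps of all ordered stabilizing controllers. Then $\mathcal T\subseteq\mathcal T^\star$, and we call $\mathcal T^\star$ the *QI relaxation*. It has a structured Youla parametrization, in the manner of [6], [8].

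**Lemma II.5.** *Suppose that Assumption II.3 holds, or that the loop graph is strongly connected. Then there are ordered stable $\mathbf W,\mathbf C^0,\mathbf R^0,\mathbf L$, with $\mathbf W$ a right factor, such that $\mathbf R_{\mathbf Q}=\mathbf R^0+\mathbf{QL}$ and $\mathbf C_{\mathbf Q}=\mathbf C^0-\mathbf{WQ}$ satisfy*
$$\begin{bmatrix}\mathbf R_{\mathbf Q}\\ \mathbf L\end{bmatrix}[\mathbf W\ \ \mathbf C_{\mathbf Q}]=I_{m+p}\tag{4}$$
*for all $\mathbf Q$. Moreover, $\mathbf L=\mathbf L_2[-\mathbf G\ \ I_p]$ with $\mathbf L_2$ ordered and stable, and*
$$\mathcal T^\star=\{\mathbf W\mathbf R_{\mathbf Q}:\ \mathbf Q\text{ ordered and stable}\}.$$
*The parameter is recovered as $\mathbf Q=\mathbf R^0\mathbf\Pi\mathbf C^0$, so $\mathcal T^\star$ is closed and affine.*

*Proof.* See the Appendix. ∎

## III. Convexity of NRF-based Design

### A. The Graph Conditions

A *group* is a nonempty set $J$ of commands lying in one component. Put $S(J)=\bigcup_{i\in J}S_i$, and let $O(J)$ be the set of open-loop measurements in $S(J)$. Define
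$$\partial J=S(J)\setminus(J\cup O(J)),\qquad P(J)=\{\text{measurements upstream of }J\}\setminus O(J).$$
When every measurement lies on a cycle, $\partial J$ is simply the set of signals that $J$ receives from outside.

**Definition III.1.** For a group $J$ and a possibly empty set $Z\subseteq P(J)$, the *surplus* is
$$\sigma(J,Z)=\big|\{k\in\partial J:\ l\preceq k\text{ for some }l\in J\cup Z\}\big|-|Z|.$$
The group $J$ is *tight* if $\sigma(J,Z)=0$ for some $Z$.

**Theorem III.2.** *Under Assumption II.3, the following are equivalent:*

(i) *The closure $\overline{\mathcal T}$ is convex.*

(ii) $\overline{\mathcal T}=\mathcal T^\star$.

(iii) *The loop graph satisfies:*

- **(C1)** *$\sigma(J,Z)\ge0$ for every group $J$ and every $Z\subseteq P(J)$;*
- **(C2)** *for each group $J$, at most one set $Z$ has $\sigma(J,Z)=0$;*
- **(C3)** *no tight group is a disjoint union of two or more tight groups.*

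*Proof.* See the Appendix. ∎

**Remark III.3.** Given feasibility, convexity depends on the plant only through its zero pattern. When it holds, every $\mathcal H_\infty$-continuous cost has the same infimum over NRF pairs as over the QI relaxation.

Informally, (C1) asks that enough signals reach each group. Condition (C2) prevents an unstable zero or pole upstream from blocking a bottleneck that has no spare signal. Condition (C3) prevents disjoint groups from having to generate the same unstable mode.

### B. The Underlying Matrix Problem

A controller traces a curve $\lambda\mapsto\mathbf C_{\mathbf Q}(\lambda)$ in a space of constant matrices. A small perturbation moves such a curve off a set of codimension two, but cannot remove an isolated intersection with a hypersurface. Theorem III.2 therefore rests on finding the codimension of the values that no NRF can produce. The main step is the following lemma.

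**Lemma III.4.** *Let $F_1,\dots,F_\mu$ be subspaces of a space $F$ of dimension $\mu+q$. For nonempty $J\subseteq\{1,\dots,\mu\}$, put*
$$F(J)=\sum_{i\in J}F_i,\qquad f(J)=\dim F(J)-|J|-q,$$
*and assume $f\ge0$. Let $\mathcal E$ be the set of $\mu$-dimensional subspaces $H\subseteq F$ such that $H+F_i\ne F$ for some $i$, or such that $H$ has no basis $(v_i)$ with $v_i\in F_i$.*

*Then $\mathcal E$ has codimension at least one in the Grassmannian. Its codimension is at least two, unless some set on which $f$ vanishes is a disjoint union of two or more such sets.*

*Proof.* See the Appendix. ∎

The first assertion is in essence known from Dilworth truncation [14] and from generator matrices with prescribed supports [15]. The second is the one that governs convexity. It is reminiscent of the factorization of pure conditions in rigidity theory [16].

Let $\mathcal P$ be the set of constant ordered $(m+p)\times p$ matrices $C$ with $C_{jj}\ne0$ for every open-loop measurement $j$. We call $C\in\mathcal P$:

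- *regular* if every diagonal block $C_{\kappa\kappa}$ has full column rank;
- *realizable* if it is regular and $RC=0$ for some supported $R$ of rank $m$;
- *good* if it is realizable and, for each command $i$, the rank of its rows $S_i$ equals the number of measurements upstream of $i$.

These properties define constructible sets. They are invariant under right multiplication by the connected matrix group $\mathcal G$ of invertible ordered $p\times p$ matrices.

**Lemma III.5.** *If (C1)–(C3) hold, the matrices that are not good have codimension at least two in $\mathcal P$. Otherwise, the matrices that are not realizable have codimension at most one.*

*Proof.* See the Appendix. ∎

### C. Local Sensing and Centralized Performance

We first consider the sensing pattern used in the examples of [1].

**Corollary III.6.** *Let Assumption II.3 hold, with $p=m$. Suppose that each node $i$ reads $z_i$ and no other measurement, and that $\mathbf G_{ii}\not\equiv0$. Then $\overline{\mathcal T}$ is convex if and only if $\mathbf G$ is diagonal and no commands are exchanged.*

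*Proof.* Each component is a union of pairs $\{u_i,z_i\}$. Let $J$ and $Z$ be the commands and the measurements of one component. Then $\sigma(J,Z)=0$. Since $\partial J$ consists of $Z$ and of upstream commands, $\sigma(J,P(J))\le0$. Thus (C1) and (C2) force $P(J)=Z$, so no edge enters the component.

Every $i\in J$ now has $\sigma(\{i\},Z)\le0$, so (C1) and (C3) force $|J|=1$. Conversely, isolated pairs satisfy (C1)–(C3). ∎

Call an architecture *lossless* if $\mathcal T$ is dense in the set of closed-loop maps of all stabilizing controllers. The next result does not require Assumption II.3.

**Corollary III.7.** *Let $m,p\ge2$, and let $\mathbf G$ have no zero row or column.*

(a) *An architecture is lossless if and only if its loop graph is strongly connected, $|\partial J|\ge p$ for every nonempty set $J$ of commands, and no set with equality is a disjoint union of two or more such sets.*

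(b) *If every node reads every measurement, the architecture is lossless if and only if some node reaches all others along command links.*

(c) *The least number of links in a lossless architecture is $mp+1$.*

*Proof.* (a) If the architecture is lossless, then $\mathcal R\neq\emptyset$ and every stabilizing controller is ordered. Small constant perturbations preserve stabilization, so every measurement is upstream of every command. As $\mathbf G$ has no zero row or column, the graph is strongly connected.

In a strongly connected graph, $\sigma(J,Z)=|\partial J|-|Z|$, and (C1)–(C3) reduce to the stated conditions. Now apply Theorem III.2, whose implication (iii)⇒(ii) uses Assumption II.3 only through Lemma II.5.

(b) The tight sets are those that receive no command from outside, and they are closed under unions. Two disjoint ones exist exactly when the graph of command links has two source components.

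(c) Each node needs at least $p$ links. If each has exactly $p$, the tight set of all commands splits into tight singletons. Hence $mp+1$ links are necessary.

For the converse, join the commands in a directed ring. Let node 1 read all measurements. Let node $i\ge2$ read all except $z_1$ if $i$ is even, and all except $z_2$ if $i$ is odd. This uses $mp+1$ links. A nonempty proper subset of the ring receives one command per maximal arc and at least $p-1$ measurements. It is therefore tight only if it is a single node other than node 1. Thus no tight set splits, and (a) applies. ∎

In particular, letting every node read every measurement, with no command links, uses $mp$ links and is not lossless.

## IV. The Choice of Coprime Factorization

Even when $\overline{\mathcal T}$ is convex, the sets $\mathcal T_{\mathbf W}$ may be thin slices of it. This fails to happen only under a condition close to the partial nestedness of [17].

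**Definition IV.1.** An architecture is *nested* if, whenever a measurement $j$ is upstream of a command $i$, the set $S_i$ contains $j$ and every command $k$ with $\mathbf G_{jk}\not\equiv0$.

**Theorem IV.2.** *Under Assumption II.3, the following are equivalent:*

(i) *The union of finitely many sets $\mathcal T_{\mathbf W}$ is dense in $\mathcal T$.*

(ii) *Every nonempty $\mathcal T_{\mathbf W}$ satisfies $\mathcal T_{\mathbf W}=\mathcal T=\mathcal T^\star$.*

(iii) *The architecture is nested.*

*Proof.* See the Appendix. ∎

**Remark IV.3.** For a nested architecture, all feasible DCFs give the same optimal cost. For any other feasible architecture and any finite list of DCFs, some cost $\|\mathbf\Pi-\mathbf\Pi_0\|_\infty$ vanishes at a stabilizing NRF pair and has a positive infimum over every DCF on the list.

## V. Numerical Example

Consider the five-node network in Section V of [1]. The nonzero entries of $\mathbf G$ are the diagonal, the first column and $\mathbf G_{32}$. Each node reads its own measurement, $u_1$ is sent to nodes 2–5, and $u_2$ is sent to node 3. Call this architecture A. A stabilizing NRF pair for it is given in [1].

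Architecture B adds the four links $z_1\to u_2,u_4,u_5$ and $z_2\to u_3$. Architecture C further adds $z_1\to u_3$. All three induce the same QI pattern on $\mathbf K$ and have the same $\mathcal T^\star$.

The components are the pairs $\{u_i,z_i\}$, so (C3) is void. For $J=\{u_i\}$, only the sets $Z$ containing $z_i$ need to be examined. Node 1 satisfies (C1) and (C2), and the other surpluses are as follows.

| Node | $Z$ | A | B | C |
|---|---|---|---|---|
| $i=2,4,5$ | $\{z_i\}$ | 0 | 0 | 0 |
| $i=2,4,5$ | $\{z_1,z_i\}$ | 0 | 1 | 1 |
| 3 | $\{z_3\}$ | 0 | 0 | 0 |
| 3 | $\{z_2,z_3\}$ | 0 | 1 | 1 |
| 3 | $\{z_1,z_3\}$ | 1 | 2 | 3 |
| 3 | $\{z_1,z_2,z_3\}$ | 0 | 1 | 2 |

Architecture A violates (C2), so its design problem is nonconvex. Architecture B is convex but not nested, so no finite family of DCFs suffices. Architecture C is nested, so any feasible DCF is exact.

The obstruction in A can be seen by hand on two nodes. Take a stable lower triangular continuous-time plant. Let node 1 read $z_1$, and let node 2 read $z_2$ and $u_1$. Since $\mathbf Y+\mathbf{XG}$ is triangular and unimodular, the first column of $\mathbf T$ has the form $(\mathbf t,\mathbf{ct})$ with $\mathbf t,\mathbf c$ stable. Every such column is attained, by
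$$\mathbf R=\begin{bmatrix}1-\mathbf t\mathbf G_{11}&0&\mathbf t&0\\-\mathbf c&1&0&0\end{bmatrix}.$$
With $\beta=(\lambda-1)/(\lambda+1)$, the columns $(1,1)$ and $(2\beta-1,0)$ are thus achievable. Their midpoint is $(\beta,\frac12)$. If $\|\mathbf t-\beta\|_\infty<1$, Rouché's theorem gives a zero of $\mathbf t$ in $\Omega$, and then $\|\mathbf{ct}-\frac12\|_\infty\ge\frac12$. The midpoint of the two closed-loop maps is therefore at distance at least $\frac12$ from $\mathcal T$.

## VI. Conclusion

For strictly proper plants and proper sub-controllers implemented row by row, every feasible NRF architecture is of one of three kinds. It is nested, and one DCF parametrizes its closed-loop maps; or it satisfies (C1)–(C3) without being nested, and these maps have a convex closure that no finite family of DCFs captures; or their closure is nonconvex. The loop graph decides which case occurs.

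## Appendix

**Proof of Lemma II.2.** Write row $i$ of $[\mathbf\Phi\ \ \mathbf\Gamma]$ as a left coprime fraction with scalar denominator $\mathbf d_i$, so that $\mathbf d_i(\infty)\ne0$. The implementation is a block diagonal controller in negative feedback with $m$ stacked copies of the output $\operatorname{col}(-I_m,\mathbf G)u$. This augmented plant has a right coprime factorization with denominator $\mathbf M$, and both realizations are stabilizable and detectable.

By the coprime factor criterion [12], the loop is well-posed and stable exactly when $\mathbf{RW}$ is unimodular for $\mathbf R=\operatorname{diag}(\mathbf d_i)[I_m-\mathbf\Phi\ \ \mathbf\Gamma]$. Conversely, no row of an $\mathbf R\in\mathcal R$ vanishes at a point of $\Omega$, so in (2) one may take $\mathbf d_i=\mathbf Y_{ii}$. ∎

**Proof of Lemma II.5.** Take $\mathbf R^0=[\mathbf Y^0\ \ \mathbf X^0]\in\mathcal R$ and the right factor with $\mathbf R^0\mathbf W=I_m$. Then $\mathbf W=\operatorname{col}(I_m,\mathbf G)(\mathbf Y^0+\mathbf X^0\mathbf G)^{-1}$ is ordered. In the strongly connected case, take instead any right factor and any stable left inverse $\mathbf R^0$.

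Each $\mathbf W_{\kappa\kappa}$ has a stable left inverse, so it extends to a unimodular matrix $[\mathbf W_{\kappa\kappa}\ \ \mathbf B_\kappa]$. Put $\mathbf C^0=(I-\mathbf W\mathbf R^0)\operatorname{diag}(\mathbf B_\kappa)$. Then $[\mathbf W\ \ \mathbf C^0]$ is ordered and unimodular, and $\mathbf R^0\mathbf C^0=0$. Its inverse thus has the form $\operatorname{col}(\mathbf R^0,\mathbf L)$. This gives (4), and $\mathbf{LW}=0$ gives the form of $\mathbf L$.

A stabilizing $\mathbf K$ has $\mathbf\Pi=\mathbf{WR}$ with $\mathbf R=\mathbf R^0\mathbf\Pi$ stable and $\mathbf{RW}=I_m$. Hence $\mathbf R=\mathbf R(\mathbf W\mathbf R^0+\mathbf C^0\mathbf L)=\mathbf R_{\mathbf Q}$, where $\mathbf Q=\mathbf R^0\mathbf\Pi\mathbf C^0$ is ordered if $\mathbf K$ is. Conversely, for ordered stable $\mathbf Q$, the matrix $\mathbf R_{\mathbf Q}=[\mathbf Y\ \ \mathbf X]$ has $\mathbf Y(\infty)=\mathbf M(\infty)^{-1}$. So $\mathbf Y^{-1}\mathbf X$ is proper, ordered and stabilizing. ∎

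**Proof of Lemma III.4.** The condition $H+F_i\neq F$ has codimension at least $\dim F_i-q+1\ge2$. We therefore work in the open set where $H+F_i=F$ for all $i$. There, $V_i=H\cap F_i$ has constant dimension $\dim F_i-q\geq1$.

By Rado's theorem [18], independent vectors $v_i\in V_i$ exist if and only if $\dim\sum_{i\in J}V_i\ge|J|$ for all $J$. Failure of one such inequality is a closed condition. Let $D$ be an irreducible component of the failure set, of codimension $c\le1$. We show that $c=1$ and that some zero of $f$ splits.

**(I)** *A dimension count.* Choose a minimal $J$ whose inequality fails on all of $D$, and let $k=|J|\ge2$. On a dense open $D^\circ\subseteq D$, all proper subsets of $J$ satisfy their inequalities. There, $H'=\sum_{i\in J}V_i$ has dimension $k-1$, and a generic tuple in $\prod_{i\in J}V_i$ has all its proper subfamilies independent. After rescaling its members, such a tuple sums to zero. Define
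$$\Lambda=\Big\{v\in\prod_{i\in J}F_i:\ \sum v_i=0\Big\},\qquad \Sigma^*=\{(H,v):\ v\in\Lambda,\ \operatorname{rank}v=k-1,\ \operatorname{span}v\subseteq H\},$$
and let $\Sigma$ be the part of $\Sigma^*$ with $H\in D^\circ$. Projecting $\Sigma$ onto $D^\circ$ gives
$$\dim\Sigma=\mu q-c+\sum_{i\in J}(\dim F_i-q)-(k-1).$$
The set $\Sigma^*$ is a Grassmann bundle over a nonempty open subset of $\Lambda$. It is thus irreducible, with
$$\dim\Sigma^*=\sum_{i\in J}\dim F_i-\dim F(J)+(\mu-k+1)q.$$
Hence $0\le\dim\Sigma^*-\dim\Sigma=c-1-f(J)$. It follows that $c=1$, that $f(J)=0$, and that $\Sigma$ is dense in $\Sigma^*$. We may therefore fix $(H,v)\in\Sigma$ such that, for every nonempty $J'\subseteq J$, the tuple $v$ maximizes $\dim(\operatorname{span}v+F(J'))$ over $\Lambda$.

**(II)** *The splitting.* We have $H'=\operatorname{span}v$ and $H'\cap F_i=V_i$ for $i\in J$. So $H'+F_i$ has dimension $k-1+q$ and is a hyperplane of $F(J)$. Partition $J$ according to this hyperplane. There are at least two parts, because the $F_i$ span $F(J)$. Let $J'$ be one part, and let $\ell$ be a functional on $F(J)$ whose kernel is its hyperplane $H'+F(J')$.

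Suppose that $\sum_{i\in J}a_iv_i\in F(J')$. For $w\in\Lambda$, consider the linear map
$$A_w:\mathbb C^J\to F(J)/F(J'),\qquad x\mapsto\sum x_iw_i .$$
Since $A_v$ has maximal rank, $A_w(\ker A_v)\subseteq\operatorname{im}A_v$. Otherwise $A_{v+\varepsilon w}$ would have larger rank for small $\varepsilon\neq0$, an argument of Flanders [19]. Thus $\sum a_i\ell(w_i)=0$ for all $w\in\Lambda$.

This functional on $\prod_{i\in J}F_i$ consequently factors through the sum map. That is, some functional $\varphi$ on $F(J)$ equals $a_i\ell$ on each $F_i$. It vanishes on $H'$ and on $F(J')$, so $\varphi=\gamma\ell$ for a scalar $\gamma$. For $i\notin J'$, the functional $\ell$ is nonzero on $F_i$, whence $a_i=\gamma$. Therefore
$$\sum_{i\in J}a_iv_i=\sum_{i\in J'}(a_i-\gamma)v_i .$$
This proves that $H'\cap F(J')$ has the basis $(v_i)_{i\in J'}$. Consequently,
$$\dim F(J')=(k-1+q)+|J'|-(k-1)=|J'|+q,$$
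so $f$ vanishes on every part. ∎

The next lemma is a consequence of classical matching theory (see [20]).

**Lemma A.1.** *Let $\Delta$ range over the matrices with $\nu$ columns and a prescribed zero pattern. For a set $Z$ of columns, let $\mathcal N(Z)$ be the set of rows with a free entry in $Z$. By König's theorem, the generic rank is*
$$\rho=\min_Z\big(\nu-|Z|+|\mathcal N(Z)|\big).$$
*The set where $\operatorname{rank}\Delta\le\rho-2$ has codimension at least two. The set where $\operatorname{rank}\Delta<\rho$ has codimension at least two if and only if the minimizer $Z$ is unique.*

*Proof.* Suppose that the rank drops on an irreducible hypersurface $\{\psi=0\}$, and let $\psi$ involve the entry $(k,j)$. A generic point of the hypersurface acquires rank $\rho$ after a change in this entry alone, so its rank is $\rho-1$. This proves the first claim.

Moreover, $\psi$ divides every $\rho\times\rho$ minor. So every maximum matching uses row $k$ and column $j$, and one of them contains the entry $(k,j)$. By König's theorem, some minimum vertex cover contains $k$, some contains $j$, and none contains both. The columns left uncovered by these two covers are distinct minimizers.

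Conversely, the minimizers are closed under union and intersection, by submodularity. If there are several, choose minimizers $Z_1\subsetneq Z_2$. The block $\Delta_0$ with rows $\mathcal N(Z_2)\setminus\mathcal N(Z_1)$ and columns $Z_2\setminus Z_1$ is square, and
$$\operatorname{rank}\Delta\le\nu-|Z_2|+|\mathcal N(Z_1)|+\operatorname{rank}\Delta_0=\rho-|Z_2\setminus Z_1|+\operatorname{rank}\Delta_0.$$
So the rank drops on the hypersurface $\det\Delta_0=0$. ∎

**Proof of Lemma III.5.** A block $C_{\kappa\kappa}$ can lose column rank in $\mathcal P$ only if $\kappa$ contains a command, and then it has more rows than columns. The nonregular matrices thus have codimension at least two, and we discard them.

**(I)** *Reduction to one component.* Let $\kappa$ be a component with $\mu\ge1$ commands, and let $B$ be the set of signals upstream of $\kappa$ and outside it. Let $q$ and $q'$ be the numbers of measurements in $\kappa\cup B$ and in $B$. Let $C_\kappa$ consist of the rows $\kappa$ of $C$, restricted to these $q$ columns, with those in $\kappa$ first. Let $C_B$ consist of the rows $B$, restricted to their $q'$ columns. Set
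$$F=\mathbb C^\kappa\oplus\mathbb C^{q'},\qquad \pi(r_\kappa,r_B)=(r_\kappa,\,r_BC_B),\qquad F_i=\pi(\mathbb C^{S_i}),$$
$$\widehat C=\operatorname{col}\big(C_\kappa,\,[0\ \ I_{q'}]\big),\qquad H=\{v\in F:\ v\widehat C=0\},$$
where $i$ runs over the commands in $\kappa$. Then $\dim F=\mu+q$ and $\dim H=\mu$. A row $r$ supported in $\kappa\cup B$ satisfies $rC=0$ exactly when $\pi(r)\in H$.

We claim that $C$ is realizable if and only if, for every such $\kappa$, the space $H$ has a basis $v_i\in F_i$. Given $R$, its rows indexed by the commands in $B$ span $\ker\pi$, by counting dimensions. Hence its rows indexed by $\kappa$ have independent images. Conversely, lift each basis to supported rows. Since $H\cap(0\oplus\mathbb C^{q'})=0$, the resulting block triangular $R$ has diagonal blocks of full row rank. This proves the claim. Also, the rows $S_i$ of $C$ have rank $q$ exactly when $H+F_i=F$.

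For fixed $C_B$, the map $C_\kappa\mapsto H$ is onto the open set of subspaces that meet $0\oplus\mathbb C^{q'}$ trivially. All its fibers have dimension $(q-q')q$, so taking preimages preserves codimension.

**(II)** *The function $f$.* For a group $J\subseteq\kappa$, the function of Lemma III.4 is
$$f(J)=|\partial J\cap\kappa|+\operatorname{rank}\big(\text{rows }S(J)\cap B\text{ of }C_B\big)-q.\tag{5}$$
The block with rows and columns $O(J)$ is triangular and invertible. So the rank in (5) is $|O(J)|+\operatorname{rank}\Delta_J$, where $\Delta_J$ is the Schur complement, with rows $\partial J\cap B$ and columns $P(J)\cap B$.

The matrix $\Delta_J$ equals the corresponding block of $C_B$ minus an ordered matrix that does not involve this block. Its free entries can therefore replace those of the block as coordinates, and Lemma A.1 applies. Adding a measurement of $\kappa$ to $Z$ lowers $\sigma(J,Z)$ by one, so every minimizer of $\sigma(J,\cdot)$ contains all such measurements. It follows that, for generic $C_B$,
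$$f(J)=\min_Z\sigma(J,Z),$$
and that the minimizers correspond bijectively to those of Lemma A.1 for $\Delta_J$.

**(III)** *The conditions hold.* For generic $C_B$, conditions (C1) and (C3), together with Lemma III.4, show that the $C_\kappa$ with $H\in\mathcal E$ have codimension at least two.

By (C1), (C2) and Lemma A.1, we still have $f\ge0$ for all $C_B$ outside a set of codimension two. Indeed, off such a set, $f$ does not drop on tight groups and drops by at most one on the others. The nongeneric $C_B$ with $f\geq0$ have codimension at least one. For each of them, the $C_\kappa$ with $H\in\mathcal E$ have codimension at least one. In every case the total codimension is at least two.

**(IV)** *A condition fails.* If $f(J)<0$ at some $C_B$, then a generic $H$ has $\dim(H\cap F(J))<|J|$, so $C$ is not realizable for generic $C_\kappa$. If (C1) fails, this happens for generic $C_B$. If (C1) holds and (C2) fails, it happens on a hypersurface of matrices $C_B$, by Lemma A.1.

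Suppose finally that (C1) holds and that a tight group $J$ is partitioned into tight groups $J_1,\dots,J_k$, with $k\ge2$. Fix a generic $C_B$ and consider
$$\Theta:\bigoplus_{t=1}^kF(J_t)\to F(J)\oplus(\mathbb C^q)^{k-1},\qquad(v_t)\mapsto\Big(\sum_tv_t,\ v_2\widehat C,\dots,v_k\widehat C\Big).$$
Both spaces have dimension $|J|+kq$, so $\det\Theta$ is a polynomial in $C_\kappa$. Replacing $C_\kappa$ by $sC_\kappa$ amounts to scaling the $\kappa$-coordinates by $s$ in each $F(J_t)$ and by $1/s$ in $F(J)$. Hence $\det\Theta$ is homogeneous, of degree
$$\sum_t|\partial J_t\cap\kappa|-|\partial J\cap\kappa|.$$
By (5) and tightness, $|\partial J\cap\kappa|\le|\partial J_1\cap\kappa|$. Strong connectivity of $\kappa$ gives $|\partial J_2\cap\kappa|\ge1$. The degree is thus positive, and $\det\Theta$ vanishes on a set of codimension at most one.

Remove from this set the points where some $H+F_i\ne F$, which have codimension at least two. At the remaining points, the spaces $H\cap F(J_t)$ have dimensions $|J_t|$ and their sum is not direct. This sum has dimension less than $|J|$, so $C$ is not realizable. ∎

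Let $\mathcal Q$ be the space of constant ordered $m\times p$ matrices. Call a finite, nonreal interior point $\lambda$ of $\Omega$ *ordinary* if every nonzero entry of $\mathbf G$ is finite and nonzero at $\lambda$. For constant supported matrices, define the rational map
$$\tau_\lambda([Y\ \ X])=(Y+X\mathbf G(\lambda))^{-1}X.$$
The Zariski closure $\mathcal L_\lambda\subseteq\mathcal Q$ of its image is irreducible.

**Lemma A.2.** *Let Assumption II.3 hold, and let $\lambda_0,\lambda_1$ be ordinary, distinct and not conjugate.*

(a) *For generic supported $R_0,R_1$, some element of $\mathcal T$ has $\mathbf T(\lambda_s)=\tau_{\lambda_s}(R_s)$ for $s=0,1$. In particular, $\mathcal L_{\lambda_0}$ is the Zariski closure of the values $\mathbf T(\lambda_0)$ attained on $\mathcal T$.*

(b) *If $\mathcal L_{\lambda_0}$ is an affine space, then $\mathcal L_{\lambda_0}=\mathcal Q$.*

*Proof.* (a) Fix $\mathbf R\in\mathcal R$. For generic $R_s$, every matrix formed from an initial set of rows of $R_s$ and the remaining rows of $\mathbf R(\lambda_s)$ has an invertible product with $\mathbf W(\lambda_s)$. We modify the rows $\mathbf R_i$ in turn.

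Choose a stable row $\mathbf r$, supported in $S_i$, that equals row $i$ of $R_s$ at $\lambda_s$. Let $\theta$ be entry $i$ of $\mathbf{rW}(\mathbf{RW})^{-1}$, for the current $\mathbf R$. It is stable, and $\theta(\lambda_s)\ne0$ by Cramer's rule. Choose a stable $\mathbf g$ with $\mathbf g(\infty)=0$ and $\mathbf g(\lambda_s)=1/\theta(\lambda_s)$, and replace $\mathbf R_i$ by
$$\mathbf R_i+\mathbf g\,(\mathbf r-\theta\,\mathbf R_i).$$
This changes neither $\det(\mathbf{RW})$ nor $\mathbf R(\infty)$. At $\lambda_s$, the new row is a nonzero multiple of row $i$ of $R_s$. Since $\tau_\lambda$ is invariant under row scaling, the claim follows.

(b) We adapt the scaling argument of [5]. Write $G_0=\mathbf G(\lambda_0)$ and $\mathcal L=\mathcal L_{\lambda_0}$. As $\mathcal L$ contains $0$, it is linear. Let $\mathcal K$ be the Zariski closure of the matrices $K=Y^{-1}X$ with $[Y\ \ X]$ supported. The map $K\mapsto(I+KG_0)^{-1}K$ is injective, so $\dim\mathcal K=\dim\mathcal L$. From
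$$\tau_{\lambda_0}([Y\ \ tX])=tK-t^2KG_0K+\cdots\in\mathcal L,$$
we obtain $\mathcal K=\mathcal L$, and $KG_0K\in\mathcal L$ for all $K\in\mathcal L$.

The space $\mathcal K$ is invariant under row and column scalings, so it is spanned by matrix units. It contains $E_{ij}$ whenever a path of links leads from $j$ to $i$, as one sees by using only the links of a simple path. If $E_{ij},E_{kl}\in\mathcal L$ and $\mathbf G_{jk}\not\equiv0$, then $E_{il}\in\mathcal L$. This is trivial if $i=k$ or $j=l$, and otherwise follows by taking $K=E_{ij}+E_{kl}$. Following the paths of the loop graph now gives $\mathcal L=\mathcal Q$. ∎

**Proof of Theorem III.2.** The implication (ii)⇒(i) follows from Lemma II.5. We prove (iii)⇒(ii) in parts (I) and (II), and (i)⇒(iii) in parts (III) and (IV).

For $\lambda\in\Omega$, let $\mathcal P_\lambda$ be the dense open subset of $\mathcal P$ on which $\mathbf L(\lambda)C$ is invertible. By (4), the map
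$$\mathcal Q\times\mathcal G\to\mathcal P_\lambda,\qquad(Q,g)\mapsto(\mathbf C^0(\lambda)-\mathbf W(\lambda)Q)\,g\tag{6}$$
is an isomorphism, with inverse $g=\mathbf L(\lambda)C$ and $Q=-\mathbf R^0(\lambda)Cg^{-1}$.

Apart from the final step, parts (I) and (II) use only the ring of stable functions and its norm. A real Möbius transformation thus lets us carry them out in continuous time. Put $b(\lambda)=1/(\lambda+1)$.

**(I)** *Avoiding the exceptional set.* Let $\mathbf Q$ be ordered and stable, and let $d=\dim\mathcal Q$. By Lemma III.5 and (6), for each $\lambda\in\Omega$, the $Q\in\mathcal Q$ for which $\mathbf C^0(\lambda)-\mathbf W(\lambda)Q$ is not good lie in an algebraic set of codimension at least two.

Consider $\mathbf Q'=\mathbf Q+Q_0+bQ_1$, where $Q_0,Q_1\in\mathcal Q$ are real. For nonreal $\lambda$, the map $(Q_0,Q_1)\mapsto\mathbf Q'(\lambda)$ is a real affine bijection onto $\mathcal Q$, so the pairs that fail at $\lambda$ have real dimension at most $2d-4$. For real or infinite $\lambda$, they have real dimension at most $2d-2$. The pairs that fail somewhere in $\Omega$ thus form a semialgebraic set of real dimension at most $2d-1$. After an arbitrarily small perturbation, we may therefore assume that $\mathbf C_{\mathbf Q}(\lambda)$ is good for all $\lambda\in\Omega$.

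**(II)** *Assembling the NRF.* Let $\mathbf C_i$ be the submatrix of $\mathbf C_{\mathbf Q}$ with rows $S_i$ and with the columns upstream of $i$. It has full column rank on $\Omega$, hence a stable left inverse $\mathbf C_i^+$. Let $\mathbf B_i$ be $I-\mathbf C_i\mathbf C_i^+$, padded with zero columns outside $S_i$. At each $\lambda\in\Omega$, its row space consists exactly of the rows supported in $S_i$ that annihilate $\mathbf C_{\mathbf Q}(\lambda)$.

Put $\mathbf A_i=\mathbf B_i\mathbf W$. By (4), $\mathbf B_i=\mathbf A_i\mathbf R_{\mathbf Q}$. Realizability therefore gives, for each $\lambda\in\Omega$, constant rows $a_i$ such that
$$\det\operatorname{col}(a_i\mathbf A_i(\lambda))\ne0.\tag{7}$$

We now use the theorem of Wang and Davison [21]. A minimal strictly proper system can be stabilized by proper decentralized dynamic output feedback if and only if no point of the closed right half-plane is a closed-loop eigenvalue for all real constant decentralized gains.

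Choose real rows $a_i^0$ satisfying (7) at $\infty$, and let $\mathbf D=\operatorname{col}(a_i^0\mathbf A_i)$. Consider the strictly proper system $b\operatorname{col}(\mathbf A_i)\mathbf D^{-1}$, whose channel $i$ consists of input $i$ and output block $i$. This fraction is right coprime, by (7). Under constant gains $k_i$, the unstable closed-loop eigenvalues are the zeros in $\Omega$ of
$$\det\operatorname{col}\big((a_i^0+bk_i)\mathbf A_i\big).$$
At each finite $\lambda\in\Omega$, this is a nonzero polynomial in the gains, by (7). It is thus nonzero for some real gains.

A stabilizing decentralized controller therefore exists. Write its blocks as left coprime fractions $\mathbf d_i^{-1}\mathbf n_i$, and set $\mathbf a_i=\mathbf d_ia_i^0+b\,\mathbf n_i$. Then $\mathbf U=\operatorname{col}(\mathbf a_i\mathbf A_i)$ is unimodular. The matrix $\mathbf R=\operatorname{col}(\mathbf a_i\mathbf B_i)=\mathbf U\mathbf R_{\mathbf Q}$ is stable and supported, with $\mathbf{RW}=\mathbf U$.

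Finally, return to the original variable. For all small $\varepsilon>0$, the matrix $\mathbf R+\varepsilon[I_m\ \ 0]$ belongs to $\mathcal R$. Its closed-loop map tends to $\mathbf W\mathbf R_{\mathbf Q}$ as $\varepsilon\to0$. This proves (ii).

**(III)** *Convexity permits arbitrary interpolation.* Let $\overline{\mathcal T}$ be convex, and let $\lambda$ be ordinary. The values $\mathbf T(\lambda)$ attained on $\overline{\mathcal T}$ form a convex set with Zariski closure $\mathcal L_\lambda$. The Zariski closure of a convex set is its complex affine hull, so $\mathcal L_\lambda=\mathcal Q$ by Lemma A.2(b).

We have $\mathbf T=\mathbf M(\mathbf X^0+\mathbf Q\mathbf L_2)$, where $\mathbf M(\lambda)$ and $\mathbf L_2(\lambda)$ are ordered and invertible. Thus $\mathbf Q(\lambda)\mapsto\mathbf T(\lambda)$ is an affine bijection of $\mathcal Q$. For $\lambda_0,\lambda_1$ as in Lemma A.2, the pairs $(\mathbf Q(\lambda_0),\mathbf Q(\lambda_1))$ attained on $\mathcal T$ therefore include a dense Zariski open set $\mathcal O\subseteq\mathcal Q^2$. For any $x\in\mathcal Q^2$, the sets $\mathcal O$ and $2x-\mathcal O$ meet. By convexity, *every* pair is attained on $\overline{\mathcal T}$.

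**(IV)** *The obstruction.* If $\mathbf W\mathbf R_{\mathbf Q}$ is the closed-loop map of some $\mathbf R\in\mathcal R$, then $\mathbf R\mathbf C_{\mathbf Q}=0$. Hence
$$\mathbf W\mathbf R_{\mathbf Q}\in\mathcal T\ \Longrightarrow\ \mathbf C_{\mathbf Q}(\lambda)\text{ is realizable for all }\lambda\in\Omega.\tag{8}$$
By (III) and (6), a generic $C\in\mathcal P$ is thus realizable.

Suppose that (iii) fails. By Lemma III.5, the Zariski closure of the nonrealizable set has an irreducible component $D=\{\psi=0\}$ of codimension one, where $\psi$ is an irreducible polynomial. Since $\mathcal G$ is connected, $D$ is $\mathcal G$-invariant. Let $D^\circ$ be the largest Zariski open subset of $D$ that contains no realizable matrix. It is nonempty and $\mathcal G$-invariant.

We claim that $D$ meets $\mathcal P_{\lambda_0}$ for some ordinary $\lambda_0$. Otherwise, for some component $\kappa$ and infinitely many ordinary $\lambda$, the polynomial $\det(\mathbf L_{\kappa\kappa}(\lambda)C_{\kappa\kappa})$ vanishes on $D$. By the definition of $\mathcal P$, this component contains a measurement that lies on a cycle, so $\mathbf G_{\kappa\kappa}\not\equiv0$.

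Each of these polynomials is a generic determinant after a linear change of variables. It is thus irreducible, and hence proportional to $\psi$. By the Cauchy–Binet formula, it determines the row space of $\mathbf L_{\kappa\kappa}(\lambda)$, which is that of $[-\mathbf G_{\kappa\kappa}(\lambda)\ \ I]$. So $\mathbf G_{\kappa\kappa}$ takes one value infinitely often and is constant. This contradicts strict properness and proves the claim.

Choose an ordinary $\lambda_1\ne\lambda_0,\overline{\lambda_0}$. By (III), (6) and invariance, there is $\mathbf W\mathbf R_{\mathbf Q}\in\overline{\mathcal T}$ with
$$\mathbf C_{\mathbf Q}(\lambda_0)\in D^\circ,\qquad\mathbf C_{\mathbf Q}(\lambda_1)\notin D.$$
The rational function $\psi(\mathbf C_{\mathbf Q})$ then has an isolated zero at $\lambda_0$. Take $\mathbf W\mathbf R_{\mathbf Q_k}\in\mathcal T$ with $\mathbf Q_k\to\mathbf Q$. By Hurwitz's theorem, $\psi(\mathbf C_{\mathbf Q_k})$ has zeros $\zeta_k\to\lambda_0$. For large $k$, we get $\mathbf C_{\mathbf Q_k}(\zeta_k)\in D^\circ$, contradicting (8). ∎

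**Proof of Theorem IV.2.** The implication (ii)⇒(i) is immediate.

For (iii)⇒(ii), take $\mathbf R^0\in\mathcal R$ with $\mathbf R^0\mathbf W=I_m$, and use this pair in Lemma II.5. For ordered stable $\mathbf Q$, row $i$ of $\mathbf{QL}=\mathbf Q\mathbf L_2[-\mathbf G\ \ I_p]$ is a combination of the rows $j\preceq i$ of $[-\mathbf G\ \ I_p]$. Thus $\mathbf{QL}$ is supported, by nestedness. Its first $m$ columns vanish at $\infty$, so $\mathbf R_{\mathbf Q}\in\mathcal R$. Hence $\mathcal T^\star\subseteq\mathcal T_{\mathbf W}\subseteq\mathcal T\subseteq\mathcal T^\star$.

For (i)⇒(iii), fix an ordinary $\lambda$. The values $\mathbf T(\lambda)$ attained on a nonempty $\mathcal T_{\mathbf W}$ lie in the affine space
$$\mathcal A_{\mathbf W}=\{\mathbf M(\lambda)X:\ [Y\ \ X]\text{ supported},\ [Y\ \ X]\mathbf W(\lambda)=I_m\}\subseteq\mathcal L_\lambda .$$
By (i) and Lemma A.2(a), finitely many of these spaces cover the irreducible set $\mathcal L_\lambda$. One of them therefore equals $\mathcal L_\lambda$, and so equals $\mathcal Q$, by Lemma A.2(b).

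For this $\mathbf W$, the matrix $\mathbf M(\lambda)$ is ordered and invertible. So every $X\in\mathcal Q$ occurs, together with $Y=\mathbf M(\lambda)^{-1}-X\mathbf G(\lambda)$. Subtracting the case $X=0$ shows that $X[-\mathbf G(\lambda)\ \ I_p]$ is supported for all $X\in\mathcal Q$. Taking $X=E_{ij}$ with $j\preceq i$ gives nestedness. ∎

## References

[1] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, "Network realization functions for optimal distributed control," arXiv:2112.09093.

[2] A. Sperilă, C. Oară, B. D. Ciubotaru and Ş. Sabău, "Distributed control of descriptor networks: A convex procedure for augmented sparsity," arXiv:2109.05954.

[3] A. Sperilă et al., "Network-realised model predictive control, Part I: NRF-enabled closed-loop decomposition," arXiv:2502.13042.

[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

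[5] L. Lessard and S. Lall, "Convexity of decentralized controller synthesis," arXiv:1305.5859.

[6] Ş. Sabău and N. C. Martins, "Stabilizability and norm-optimal control design subject to sparsity constraints," arXiv:1209.1123.

[7] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," arXiv:1906.06777.

[8] L. Lessard, M. Kristalny and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839.

[9] M. Naghnaeian, P. G. Voulgaris and N. Elia, "A Youla operator state-space framework for stably realizable distributed control," arXiv:1910.01045.

[10] A. Rai and S. Warnick, "A technique for designing stabilizing distributed controllers with arbitrary signal structure constraints," *European Control Conf.*, 2013.

[11] Y. Du and J. S. Li, "Connectivity-constrained linear system realization: Feasibility and realizable sets," arXiv:2611.26811.

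[12] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[13] M. C. Rotkowitz and N. C. Martins, "On the nearest quadratically invariant information constraint," arXiv:1109.6259.

[14] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[15] S. H. Dau, W. Song and C. Yuen, "On the existence of MDS codes over small fields with constrained generator matrices," *IEEE Int. Symp. Inf. Theory*, 2014.

[16] N. White and W. Whiteley, "The algebraic geometry of motions of bar-and-body frameworks," *SIAM J. Algebraic Discrete Methods*, vol. 8, 1987.

[17] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[19] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

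[20] A. L. Dulmage and N. S. Mendelsohn, "Coverings of bipartite graphs," *Canad. J. Math.*, vol. 10, 1958.

[21] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.
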